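# Hierarchical Causal Bandit with a Hidden Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical causal bandit, a context variable drives $N$ binary arms, which in turn determine a reward. The existing analysis lets the agent see the context. We remove this assumption, so that the context becomes an unobserved confounder of all the arms. We determine the minimax simple regret, up to logarithmic factors, in terms of the number of arms, the number $K$ of context values, the overlap and the horizon $T$. The reward function is arbitrary, and no separation between contexts is assumed.

The answer has three phases. For balanced arms and a small fixed accuracy, finding a good intervention takes $O(\log N)$ rounds if $K=1$, $\widetilde\Theta(\sqrt N)$ rounds if $K=2$, and $\widetilde\Theta(N)$ rounds if $K\ge3$. The $\sqrt N$ rate is attained in polynomial time, with far too few samples to learn the distribution of the arms. At long horizons, hiding the context adds a term of order $KN/T$ to the regret, and this term is also tight.

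## 1 Introduction

Causal bandits are attractive because one round can inform the agent about many interventions at once. If the $N$ arms are independent and not too biased, $O(\log N)$ passive observations reveal a nearly optimal intervention [10]. An ordinary bandit needs order $N$ rounds. The basic question is how much of this saving survives when the arms are dependent.

Song, Rini and Xu [15] proposed the hierarchical causal bandit (HCB) as a way into this question. In an HCB the arms are independent given a context $S$ with $K$ values. As $K$ grows, the model passes from independent arms to arbitrary joint distributions. They showed that the saving survives for fixed $K$. Their agent, however, sees $S$ in every round and splits its data accordingly. Often the source of the dependence is not recorded. The agent then sees correlated arms, and the conditional mean reward of an arm no longer equals its causal effect.

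**Summary of Main Contributions.** We find the minimax simple regret of the HCB with a hidden context. Suppose each value of each arm has probability at least $1/m$ in each context. Up to logarithmic factors, the number of rounds needed for regret $\varepsilon$ is as follows.

| Context | Rounds necessary and sufficient |
|---|---|
| absent, or observed with $K$ fixed [10, 15] | $m/\varepsilon^2$ |
| hidden, $K=2$ | $m/\varepsilon^2+\min\{m\sqrt N/\varepsilon^2,\ N/\varepsilon^2,\ mN/\varepsilon\}$ |
| hidden, $K\ge3$ | $m/\varepsilon^2+\min\{N/\varepsilon^2,\ KmN/\varepsilon\}$ |

At fixed accuracy and overlap, a hidden binary context costs a factor $\sqrt N$. A third hidden value removes the advantage of the causal structure altogether.

The reason for the difference is the following. A binary context can confound an arm only by correlating it with the other arms. The total size of these correlations can be measured with $\sqrt N$ samples, even when none of them is individually visible. With three values, two contexts can push the other arms in opposite directions, and the correlations cancel.

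Sec. 2 defines the model and Sec. 3 states the results. Sec. 4 collects elementary tools. Secs. 5–7 contain the proofs, with technical lemmas proved in the appendix, and Sec. 8 concludes.

### 1.1 Related work

Lattimore, Lattimore and Reid [10] treated independent arms. They also treated general graphs in which the law of the reward's parents is known under every action. Bandits with unobserved confounders were studied in [3, 11].

The closest pure exploration bounds are those of Maiti, Nair and Sinha [12] and of Xiong and Chen [17]. They depend on the least likely configuration of a confounded component or of an adjustment set. In our model such configurations involve all $N$ arms, so neither bound improves on the generic worst-case rate $\sqrt{N/T}$.

Wang and Blei [16] proposed using many treatments to recover a shared confounder. For a discrete confounder, Gordon et al. [6] and Saha, Bates and Shah [14] obtain guarantees by identifying the mixture, under separation or linear independence conditions. They allow the confounder to affect the outcome directly, which the HCB does not. Our algorithms never need to identify the mixture components.

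We use several known tools:

- Estimating the squared length of an $N$-dimensional mean from $\sqrt N$ samples is standard in testing [4, 5].
- Correcting observational bias with a few experiments appears in [9].
- Thm. 2 combines doubly robust estimation [13] with a multiaccurate outcome model [7].
- The lower bound uses the truncated second moment method [2, 8].

**Notation.** We write $[n]=\{1,\dots,n\}$, $\bar\alpha=1-\alpha$ and $\Lambda=\log(KNT)$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only such constants. We put $\|f\|_P^2=\mathbb E_Pf^2$ and $h(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Total variation is at most $h$, and $h^2$ is subadditive over product measures.

## 2 The Hidden-Context Hierarchical Causal Bandit Model

In each round a fresh context $S$ is drawn from an unknown distribution on $K$ values. Given $S$, the arms $X_1,\dots,X_N\in\{0,1\}$ are independent. The reward $Y\in\{0,1\}$ has conditional mean $r(\mathbf X)$, where $r:\{0,1\}^N\to[0,1]$ is unknown and arbitrary.

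The conditional laws of the arms are also unknown. We assume the overlap condition
$$P(X_i=x\mid S=s)\ge 1/m\qquad\text{for all }i,x,s,\tag{1}$$
where $4\le m\le N$. This implies that the bias index $m(\mathbf p)$ of [10, 15] is at most $m$ in every context. It is a stronger requirement, since that index tolerates a few arbitrarily biased arms.

The actions are $\mathsf{do}(\varnothing)$ and the $2N$ *interventions* $\mathsf{do}(X_i=x)$. An intervention overwrites one arm before the reward is drawn. **The agent observes $(\mathbf X,Y)$ but never $S$.**

For $a=\mathsf{do}(X_i=x)$, let $i(a)=i$, and let $\mathbf X^a$ be $\mathbf X$ with its $i$th entry set to $x$. Inside a probability or a conditional expectation, $a$ stands for the event $\{X_i=x\}$. The mean reward of $a$ is
$$\mu_a=\mathbb E\,r(\mathbf X^a)=\sum_sP(S=s)\,\mathbb E[Y\mid a,S=s].\tag{2}$$

An algorithm knows $N,K,m,T$. It chooses $T$ actions adaptively, possibly at random, and then recommends $\hat A_T$. Its simple regret is $R_T=\max_a\mu_a-\mathbb E\mu_{\hat A_T}$. The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $R_T$ over instances.

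## 3 Main Results

We begin with two upper bounds.

**Theorem 1 (Binary hidden context upper bound).** *For $K=2$, there is an algorithm running in time polynomial in $N$ and $T$ with*
$$R_T\le C\sqrt{\frac{m\sqrt N\,\Lambda}{T}}+\frac{C\Lambda}{\sqrt N}.$$

**Theorem 2 ($K$-context upper bound).** *For every $K$, there is an algorithm that only observes and has*
$$R_T\le C\sqrt{\frac{m\Lambda}{T}}+\frac{CKmN\Lambda}{T}.$$

To state the lower bound, define
$$D_1=m,\qquad D_2=\min\{m\sqrt N,\,N\},\qquad D_K=N\quad(K\ge3).$$

**Theorem 3 (Lower bound).** *For every $K$, $R_T^*\ge c\min\{1,\sqrt{m/T}\}$. For $K\ge2$, also*
$$R_T^*\ge c\min\left\{1,\ \frac1{\Lambda^2}\sqrt{\frac{D_K}{T}},\ \frac{KmN}{\Lambda^2T}\right\}.$$

These bounds match.

**Theorem 4 (Minimax simple regret).** *For all $K,T\ge1$ and $4\le m\le N$,*
$$c\min\{1,\Psi_T/\Lambda^2\}\le R_T^*\le C\Lambda\Psi_T,\qquad\text{where}\quad \Psi_T=\min\left\{\sqrt{\frac{D_K}{T}},\ \sqrt{\frac mT}+\frac{KmN}{T}\right\}.$$

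*Proof.* We have $\Psi_T\le\sqrt{m/T}+\min\{\sqrt{D_K/T},KmN/T\}$, and $\Psi_T=\sqrt{m/T}$ when $K=1$. So the lower bound follows from Thm. 3.

For the upper bound, by Thm. 2 it suffices to show $R_T^*\le C\Lambda\sqrt{D_K/T}$. Lem. 2 below gives this when $D_K=N$ and when $K=1$. It remains to obtain $C\Lambda(m\sqrt N/T)^{1/2}$ for $K=2$. This follows from Thm. 1 if $T\le mN^{3/2}$, and from Thm. 2 otherwise. ∎

Two features of the rate deserve comment. First, bias and dimension multiply. Once $m\ge\sqrt N$, a binary hidden context is as harmful as a ternary one. Second, the harm is transient. For $T\ge K^2mN^2$, the regret is that of the parallel bandit up to logarithms. The leading term has no polynomial dependence on $K$, whereas the observed-context bound of [15, Thm. 3] carries a factor $K$.

In [15], allowing interventions on the context changed the binary upper bound only by a constant. When the context is hidden, such interventions remove the polynomial dependence on $N$.

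**Proposition 5 (Manipulable context).** *If the actions $\mathsf{do}(S=s)$ are added, while $S$ stays hidden in all other rounds, some algorithm has $R_T\le CK^{3/2}\sqrt{m\Lambda/T}$.*

The proof is in App. A.5.

## 4 Technical Preliminaries

We write *whp* for "with probability at least $1-Ce^{-3\Lambda}$". Each upper bound uses $O(KN^2)$ such events. Their failure adds $O(1/T)$ to the regret, so we argue on their intersection. We may assume that $T$ exceeds any fixed constant. Empirical averages are denoted by $\hat{\mathbb E}$, and ratios with zero denominator are set to zero.

**Lemma 1.** *Let $|V|\le1$ and let $E$ be an event with $P(E)\ge\pi$. From $n$ independent samples, whp*
$$\big|\hat{\mathbb E}[V\mid E]-\mathbb E[V\mid E]\big|\le C\sqrt{\Lambda/(n\pi)}.$$

*Proof.* The claim is trivial if $n\pi\le24\Lambda$. Otherwise $E$ occurs at least $n\pi/2$ times whp, by Chernoff's bound. Apply Hoeffding's inequality to those samples. ∎

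**Lemma 2.**

*(a) (Play-off.) Divide $n$ rounds equally among a list of $\ell\le2N+1$ actions and return the empirical best. Its expected loss against the best action on the list is at most $C\sqrt{\ell\Lambda/n}$.*

*(b) (Stratification.) Given $n$ observational rounds together with their contexts, the empirical version of the sum in (2) is whp within $C\sqrt{Km\Lambda/n}$ of $\mu_a$.*

*Proof.* Part (a) follows from Hoeffding's inequality. For (b), let $\alpha_s=P(S=s)$. The empirical weights have $\ell_1$ error at most $C\sqrt{K\Lambda/n}$, by Hoeffding's inequality and a union bound over sets of contexts. By Lem. 1, with its constant enlarged to cover all $K$ contexts, the conditional means contribute at most $C\sum_s\alpha_s\sqrt{m\Lambda/(\alpha_sn)}\le C\sqrt{Km\Lambda/n}$. ∎

## 5 Proof of Theorem 1

Let $S\in\{0,1\}$ and $\alpha=P(S=1)$. We may take $0<\alpha<1$, duplicating a context if necessary. For an intervention $a$, define
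$$\pi_a=P(a),\qquad \delta_a=\frac{P(a\mid S=1)-P(a\mid S=0)}{\pi_a},\qquad b_a=P(S=1\mid a)-\alpha=\alpha\bar\alpha\,\delta_a,$$
$$\nu_a=\mathbb E[Y\mid a],\qquad \gamma_a=\mathbb E[Y\mid a,S=1]-\mathbb E[Y\mid a,S=0].$$
By (2),
$$\mu_a=\nu_a-b_a\gamma_a.\tag{3}$$

The algorithm has three stages. Stage 1 estimates the vector $(b_a)$ up to an unknown common factor. Stage 2 uses the most confounded arms to remove the bias $b_a\gamma_a$ from all the others. Stage 3 is a play-off.

For large constants $C_0,C_1$, set
$$k=\lceil m\sqrt N\rceil,\qquad \varepsilon=C_0\sqrt{k\Lambda/T},\qquad \tau^2=C_1\Lambda/\sqrt N .$$
We must show that $R_T=O(\varepsilon+\tau^2)$, so we may assume $\varepsilon\le1$ and $\tau\le1/6$. If $N<2k+3$, a play-off among all actions suffices. We therefore assume $N\ge2k+3$, which gives $m\le\sqrt N$ and $m^2\le k$.

The algorithm uses seven batches of $\lfloor T/7\rfloor$ rounds. By Lem. 1, one batch estimates to within $\varepsilon$ any conditional mean given an event of probability at least $1/m^2$.

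### Stage 1: measuring the confounding

A first observational batch gives estimates $\hat\pi_a\in[\pi_a/2,2\pi_a]$, by Chernoff's bound. Condition on this batch. Let $\sigma_l^2$ be the smaller of the two estimates belonging to arm $l$, so that $\sigma_l^2\ge1/(2m)$. Put
$$v_l=\frac{P(X_l=1\mid S=1)-P(X_l=1\mid S=0)}{\sigma_l},\qquad L_B=\sum_{l\notin B}v_l^2 .$$
Write $L=L_\varnothing$ and $L_i=L_{\{i\}}$, and let
$$\omega=\min\{1,\sqrt L\},\qquad \zeta=\varepsilon\,(1+L/\sqrt N)^{1/2}.$$
The quantities $v_l,L_B,\omega,\zeta$ are used only in the analysis.

**Lemma 3.** *For every intervention $a$, $|\gamma_a|\le2\min\{1,\sqrt{L_{i(a)}}\}\le2\omega$. A second observational batch gives, in polynomial time, estimates that each satisfy whp*
$$|\hat\nu_a-\nu_a|\le\varepsilon,\qquad |\hat d_{a,l}-b_av_l|\le\varepsilon\quad(l\ne i(a)),$$
$$|\hat W^B_{a,a'}-b_ab_{a'}L_B|\le\zeta(|b_a|+|b_{a'}|)\sqrt{L_B}+\zeta^2\quad\big(|B|\le2,\ \ i(a),i(a')\in B\big).\tag{4}$$

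Let $o$ be the intervention $a$ maximizing $\hat W^{\{i(a)\}}_{a,a}$, and let $j=i(o)$. Let $j'$ be the arm $l\ne j$ maximizing $|\hat d_{o,l}|$. For interventions $a$ with $i(a)\notin\{j,j'\}$, define two *score vectors*
$$g^{(1)}_a=\hat d_{a,j},\qquad g^{(2)}_a=\hat W^{\{i(a),j\}}_{a,o}\Big/\hat W^{\{i(a),j\}}_{o,o}.$$

**Lemma 4.** *If the bounds of Lem. 3 hold, then at least one of the following is true.*

*(i) $|b_a\gamma_a|\le400\varepsilon$ for every intervention $a$.*

*(ii) $L>0$, and there are $g\in\{g^{(1)},g^{(2)}\}$ and $\lambda\ne0$ such that $|\lambda g_a-b_a|\le\xi:=400\varepsilon/\omega$ whenever $i(a)\notin\{j,j'\}$.*

These lemmas are proved in Apps. A.1 and A.2.

### Stage 2: removing the bias

Run this stage once for each score vector $g$, with two fresh batches each time. On each arm other than $j,j'$, call the intervention with the larger $|g_a|$ its *leader*. Sort the leaders by decreasing $|g_a|$. Let $H_1$ be the first $k$ leaders and $H_2$ the next $k$. Let $\mathcal R$ consist of both interventions on each arm whose leader comes later.

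For $a\in\mathcal R$ we form three estimates of $\mu_a$.

1. *The uncorrected estimate* is $\hat\nu_a$.

2. *The labelled estimate.* In each round of an observational batch, compute
$$U=\sum_{a'\in H_1}\operatorname{sgn}(g_{a'})\mathbf 1_{a'}/\hat\pi_{a'}.$$
Label the round according to whether $U$ exceeds the midpoint of its observed range. Then stratify on the labels as in Lem. 2(b).

3. *The anchored estimate* compares seeing the events in $H_2$ with enforcing them. Let
$$\Delta_a=\frac1k\sum_{a'\in H_2}\operatorname{sgn}(g_{a'})\Big(\mathbb E[Y\mid a,a']-\mathbb E[r(\mathbf X^{a'})\mid a]\Big).$$
Each first term is estimated from the observational batch, since $P(a,a')\ge1/m^2$. For the second terms, play a uniformly random $A\in H_2$ in each round of another batch and compute $\hat{\mathbb E}[\operatorname{sgn}(g_A)Y\mid a]$. The event $a$ is independent of $A$, so this estimates their signed average. We obtain $|\hat\Delta_a-\Delta_a|\le2\varepsilon$. The anchored estimate is
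$$\hat\nu_a-\frac{g_a}{g_*}\hat\Delta_a,\qquad g_*=\frac1k\sum_{a'\in H_2}|g_{a'}|.$$

**Lemma 5.** *For one of the two score vectors, one of the three estimates is within $O(\varepsilon+\tau^2)$ of $\mu_a$ simultaneously for all $a\in\mathcal R$.*

*Proof.* Under Lem. 4(i), the uncorrected estimate works by (3). Otherwise take $g$ from Lem. 4(ii). Rescaling $g$ leaves the sets and the anchored estimate unchanged, and at most flips the sign of $U$. So assume $\lambda=1$.

*Case 1: some $a'\in H_2$ has $|g_{a'}|\le2\xi$.* Every $a\in\mathcal R$ then has $|b_a|\le3\xi$. Hence $|b_a\gamma_a|\le6\xi\omega=O(\varepsilon)$, and the uncorrected estimate works.

Outside Case 1, every $a'\in H_1\cup H_2$ satisfies
$$\operatorname{sgn}(g_{a'})=\operatorname{sgn}(b_{a'}),\qquad |b_{a'}|\ge|g_{a'}|/2\ge\xi.\tag{5}$$

*Case 2: (5) holds and $|\delta_{a'}|\ge\tau$ for all $a'\in H_1$.* The gap between the conditional means of $U$ is
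$$\Gamma=\mathbb E[U\mid S=1]-\mathbb E[U\mid S=0]\ge\tfrac12\sum_{H_1}|\delta_{a'}|\ge k\tau/2.$$
Given $S$, the terms of $U$ are independent and bounded by $2m$. Since $P(a'\mid S)\le\pi_{a'}(1+|\delta_{a'}|)$, their total variance is at most $4m(k+2\Gamma)\le16m\Gamma/\tau$. Bernstein's inequality gives
$$P\big(|U-\mathbb E[U\mid S]|>\Gamma/8\big)\le2e^{-c\Gamma\tau/m}\le2e^{-cC_1\Lambda}.$$
For $C_1$ large, whp no round of the batch has such a deviation.

As $|\delta_{a'}|\le m$, (5) gives $\alpha\bar\alpha\ge\varepsilon/m\ge\varepsilon^2/m\ge C_0^2\Lambda/T$. So whp both contexts occur in the batch. The labels then coincide with the contexts, and the labelled estimate works by Lem. 2(b).

*Case 3: (5) holds and some $a_1\in H_1$ has $|\delta_{a_1}|<\tau$.* Every $a\in H_2\cup\mathcal R$ has $|b_a|\le|g_{a_1}|+\xi\le3|b_{a_1}|$. Hence $|\delta_a|\le3\tau$ and $|b_a|\le\tau$.

Fix $a\in\mathcal R$ and $a'\in H_2$. Put $\alpha_a=\alpha+b_a$ and
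$$\gamma_{a,a'}=\mathbb E[Y\mid a,a',S=1]-\mathbb E[Y\mid a,a',S=0].$$
Seeing $a'$ updates the law of $S$, while enforcing it does not. Therefore
$$\mathbb E[Y\mid a,a']-\mathbb E[r(\mathbf X^{a'})\mid a]=\big(P(S=1\mid a,a')-\alpha_a\big)\gamma_{a,a'}.$$
By Bayes' rule,
$$P(S=1\mid a,a')-\alpha_a=\frac{\alpha_a\bar\alpha_a\delta_{a'}}{1+b_a\delta_{a'}}=b_{a'}+O(\tau^2).$$

Next we replace $\gamma_{a,a'}$ by $\gamma_a$. Given $a$ and $S=s$, the events in $H_2$ are independent and have probability at least $1/m$. Bessel's inequality for their standardized indicators gives
$$\sum_{a'\in H_2}\big(\mathbb E[Y\mid a,a',S=s]-\mathbb E[Y\mid a,S=s]\big)^2\le m/4.$$
Thus $k^{-1}\sum_{H_2}|\gamma_{a,a'}-\gamma_a|\le\sqrt{m/k}\le\tau$. Using (5), $|b_{a'}|\le\tau$ and $\xi|\gamma_a|=O(\varepsilon)$, we get
$$\Delta_a=\frac{\gamma_a}{k}\sum_{H_2}|b_{a'}|+O(\tau^2)=g_*\gamma_a+O(\varepsilon+\tau^2).$$
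The sorting ensures $|g_a|\le g_*$. Hence
$$\frac{g_a}{g_*}\hat\Delta_a=g_a\gamma_a+O(\varepsilon+\tau^2)=b_a\gamma_a+O(\varepsilon+\tau^2),$$
and the anchored estimate works by (3). ∎

### Stage 3: play-off

The agent need not know which case occurred. It forms a list containing $\mathsf{do}(\varnothing)$ and, for each score vector,

- all interventions outside $\mathcal R$;
- the maximizer over $\mathcal R$ of each of the three estimates.

The list has $O(k)$ entries. By Lem. 5, it contains an action within $O(\varepsilon+\tau^2)$ of optimal. A play-off on the last batch loses a further $O(\varepsilon)$ by Lem. 2(a). All steps take polynomial time. This proves Thm. 1. ∎

## 6 Proof of Theorem 2

Learning the reward function would take exponentially many samples. We instead learn a surrogate that agrees with $r$ in the directions in which our estimate of the arm distribution may be wrong.

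Round the context probabilities to multiples of $1/(KT^2)$. Round the conditional arm probabilities to a grid of mesh at most $1/(NT^2)$ in $[1/m,1-1/m]$. Under any action, this changes the law of a round by $O(T^{-2})$ in total variation, so it changes the regret by $O(1/T)$. We may thus assume that the law $P$ of $\mathbf X$ lies in a known finite set $\mathcal P$ of mixtures satisfying (1), with
$$d:=\log|\mathcal P|+5\Lambda\le CKN\Lambda.$$

For $Q\in\mathcal P$ and $a=\mathsf{do}(X_i=x)$, define
$$w_a^Q(\mathbf x)=\frac{\mathbf 1\{x_i=x\}}{Q(X_i=x\mid\mathbf X_{-i}=\mathbf x_{-i})}.$$
The denominator is an average of the probabilities in (1), so $0\le w_a^Q\le m$. For any function $\varphi$, we have $\mathbb E_P[w_a^P\varphi]=\mathbb E_P\,\varphi(\mathbf X^a)$. In particular $\|w_a^P\|_P^2\le m$.

**Lemma 6.** *For $Q,Q'\in\mathcal P$, $\|w_a^Q-w_a^{Q'}\|_Q\le2m\,h(Q,Q')$.*

The proof is in App. A.3. The algorithm uses three observational batches of size $n=\lfloor T/3\rfloor$. Put $\eta=\sqrt{2d/n}$.

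**Stage 1.** Let $\hat P\in\mathcal P$ maximize the likelihood of the first batch. Apply Markov's inequality to the square root of the likelihood ratio. It shows that a given $Q$ has likelihood at least that of $P$ with probability at most $e^{-nh(P,Q)^2/2}$. So whp $h(P,\hat P)\le\eta$.

**Stage 2.** Let
$$\mathcal F=\{w_a^Q-w_a^{\hat P}:\ a\text{ an intervention},\ Q\in\mathcal P,\ h(Q,\hat P)\le\eta\}.$$
By Lem. 6 and the triangle inequality, every $f\in\mathcal F$ satisfies $|f|\le m$, $\|f\|_{\hat P}\le2m\eta$ and $\|f\|_P\le6m\eta$. Also $|\mathcal F|\le2N|\mathcal P|$. Bernstein's inequality on the second batch gives, whp,
$$\max_{f\in\mathcal F}\big|\hat{\mathbb E}[fY]-\mathbb E_P[fr]\big|\le C\big(m\eta\sqrt{d/n}+md/n\big)\le Cm\eta^2.\tag{6}$$
For every $f\in\mathcal F$ and every $\varphi$ with values in $[0,1]$, Cauchy–Schwarz gives
$$\big|\mathbb E_P[f\varphi]-\mathbb E_{\hat P}[f\varphi]\big|\le h(P,\hat P)\big(\|f\|_P+\|f\|_{\hat P}\big)\le8m\eta^2.\tag{7}$$

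Choose $\hat r:\{0,1\}^N\to[0,1]$ to minimize $\max_{f\in\mathcal F}|\mathbb E_{\hat P}[f\hat r]-\hat{\mathbb E}[fY]|$. By (6) and (7), the choice $r$ achieves $O(m\eta^2)$, so the minimizer does too. Applying (6) and (7) again,
$$\max_{f\in\mathcal F}\big|\mathbb E_P[f(r-\hat r)]\big|\le Cm\eta^2.\tag{8}$$

**Stage 3.** On the third batch compute
$$\hat\mu_a=\hat{\mathbb E}\big[\hat r(\mathbf X^a)+w_a^{\hat P}(\mathbf X)(Y-\hat r(\mathbf X))\big].$$
Given the earlier batches, its mean is $\mu_a-\mathbb E_P[(w_a^P-w_a^{\hat P})(r-\hat r)]$. Since $w_a^P-w_a^{\hat P}\in\mathcal F$, (8) bounds the bias by $Cm\eta^2$.

The summand is bounded by $m+1$ and has root mean square at most $1+\sqrt m+2m\eta$. By Bernstein's inequality and $\Lambda\le d$, whp
$$|\hat\mu_a-\mu_a|\le C\sqrt{m\Lambda/n}+Cm\eta^2.$$
Estimate $\mu_{\mathsf{do}(\varnothing)}$ by $\hat{\mathbb E}Y$ and recommend the action with the largest estimate. As $\eta^2\le CKN\Lambda/T$, this proves Thm. 2. ∎

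## 7 Proof of Theorem 3

We use twice that Bernoulli laws with means $p,p'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(p-p')^2$. Let $T_i$ be the number of interventions on arm $i$.

The first claim is the parallel bandit bound of [10], and we recall the argument. Let all arms be independent Bernoulli$(1/m)$. Compare $r_0=1/2$ with $r_i=1/2+\varepsilon x_i$, where $\varepsilon=\frac1{10}\min\{1,\sqrt{m/T}\}$. The divergence between the laws of the histories is at most $\frac{16}3\varepsilon^2(T/m+\mathbb E_0T_i)$. Its average over $i$ is at most $\frac{32}{3}\varepsilon^2T/m$. By Pinsker's inequality, the probability of recommending $\mathsf{do}(X_i=1)$ under $r_i$ averages at most $1/N+1/4\le1/2$. Every other action loses at least $3\varepsilon/4$.

If $N<C_2\Lambda^3$ for a constant $C_2$, the second claim follows from the first. So assume $N\ge C_2\Lambda^3$, and set
$$\varepsilon=c_0\min\left\{1,\ \Lambda^{-2}\sqrt{D_K/T},\ \Lambda^{-2}KmN/T\right\}.$$
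We choose $c_0$ small and then $C_2$ large. The plan is to give one arm a causal effect of order $\varepsilon$, and to cancel it in the observational data using rare contexts that the agent cannot detect.

**Step 1: the instances.** Call $n=\lfloor N/2\rfloor$ of the arms *carriers*, and encode them as $\mathbf Z\in\{\pm1\}^n$. Call the other arms *candidates*.

There is one common context, and there are rare contexts indexed by pairs $(\ell,\sigma)$ with $\ell\in[M]$.

- For $K=2$, take $M=1$ and $\sigma=1$. We call this the *one-sided case*.
- For $K\ge3$, take $M=\lfloor(K-1)/2\rfloor$ and $\sigma\in\{\pm1\}$. We call this the *symmetric case*.

In both cases $M\ge K/4$. The rare contexts are equally likely and have total probability $\alpha=\varepsilon/m$. Let $I$ be the indicator that the context is rare.

An instance is indexed by a candidate $i$ and vectors $u_1,\dots,u_M\in\{\pm1\}^n$. Put $\rho=\sqrt{128\Lambda/n}\le1/2$.

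- The carriers have mean $0$ in the common context and mean $\sigma\rho u_\ell$ in context $(\ell,\sigma)$.
- Arm $i$ equals $1$ with probability $1/2$ if $I=1$, and with probability $1/m$ if $I=0$.
- Every other candidate equals $1$ with probability $p=\bar\alpha/m+\alpha/2$ in all contexts.

Condition (1) holds. Let $\beta_x=P(I=1\mid X_i=x)$. Since $1/m\le p\le3/(2m)$,
$$\varepsilon/3\le\beta_1\le\varepsilon/2,\qquad \beta_0\le\alpha\le\varepsilon/4.$$
The reward function is
$$r(\mathbf x)=\tfrac12+\tfrac14\big(\beta_{x_i}-\tilde I(\mathbf z)\big),\qquad \tilde I(\mathbf z)=\mathbf 1\Big\{\max_\ell|\langle u_\ell,\mathbf z\rangle|\ge\rho n/2\Big\}.$$

An intervention changes each inner product by at most $2\le\rho n/4$. By Hoeffding's inequality, under every action,
$$P(\tilde I\ne I)\le2Me^{-\rho^2n/32}\le2(NT)^{-4}.\tag{9}$$

We analyze the *ideal model*, in which the reward uses $I$ in place of $\tilde I$. There, $\mathsf{do}(X_i=1)$ has mean $\frac12+\frac14(\beta_1-\alpha)\ge\frac12+\frac{\varepsilon}{48}$, and every other action has mean at most $\frac12$. By (9) and $\varepsilon\ge c_0/(NT)$, the gap in the true model is at least $\varepsilon/50$.

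**Step 2: observations look like noise.** In the *null model*, the candidates are Bernoulli$(p)$, the carriers are uniform, $Y$ is a fair coin, and all of these are independent. We compare it with the ideal model using the next lemma, proved in App. A.4.

**Lemma 7.** *Let $\rho\le1/2$, $n\rho^2\ge1$ and $\theta=n\rho^4$. Draw $u_1,\dots,u_M$ independently and uniformly. Independently for each $t\in[T]$, let round $t$ have a uniformly chosen rare context with probability $\pi_t$, and the common context otherwise. Draw its carriers $\mathbf Z_t$ as above. There is an absolute constant $c_*>0$ such that, if*
$$\theta\log(eM)\le c_*,\qquad \theta\sum_t\pi_t\le c_*M,\qquad \sum_t\pi_t^2\le\begin{cases}c_*/\sqrt\theta&\text{(one-sided)},\\ c_*/\theta&\text{(symmetric)},\end{cases}$$
*then $(\mathbf Z_1,\dots,\mathbf Z_T)$ is within total variation $0.01$ of uniform.*

Consider $T$ observational rounds of the ideal model with uniformly random $u=(u_1,\dots,u_M)$. Let $V_t$ consist of the candidates and the reward in round $t$. The definition of $\beta_x$ gives $\mathbb E[Y\mid X_i]=1/2$. Hence $(V_t)_{t\le T}$ has exactly its null law and is independent of $u$.

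Given $(V_t)_{t\le T}$, the carriers are distributed as in Lem. 7, with
$$\pi_t=P(I_t=1\mid V_t)\le2\beta_1\le\varepsilon.$$
Since $\mathbb E\pi_t=\alpha$, Markov's inequality gives, with probability at least $0.99$,
$$\sum_t\pi_t\le\frac{100\varepsilon T}{m}\le\frac{100c_0KN}{\Lambda^2},\qquad \sum_t\pi_t^2\le\frac{100\varepsilon^2T}{m}\le\frac{100c_0^2D_K}{m\Lambda^4}.$$
Here $\theta\le C\Lambda^2/N$. Also $D_K/m\le\sqrt N$ in the one-sided case, and $D_K/m\le N$ in the symmetric case. So all three conditions of Lem. 7 hold. The $T$ observational rounds are therefore within total variation $0.02$ of the null.

**Step 3: adaptive interventions.** Fix an algorithm. Let $\mathbb P_0$ be the law of its history under the null. Let $\mathbb P_i$ be the law under the ideal model with special arm $i$ and random $u$.

Define a third law $\mathbb Q_i$ as follows. Each round is drawn as an observational round of the ideal model. It is shown to the agent with the chosen arm overwritten, but with the reward unchanged. The same operation applied to null rounds produces $\mathbb P_0$. By Step 2, $\mathbb Q_i$ and $\mathbb P_0$ are within total variation $0.02$.

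Let
$$E_i=\{T_i\le40T/N,\ \hat A_T\ne\mathsf{do}(X_i=1)\}.$$
On any history, at most $N/40+1$ of these events fail. Hence some candidate $i$ has $\mathbb P_0(E_i)\ge0.9$, and so $\mathbb Q_i(E_i)\ge0.88$.

Stop the experiment just before $T_i$ would exceed $40T/N$. The stopped history determines $E_i$. Add to it $u$, the contexts, and the values of the arms before overwriting. The transition laws of $\mathbb Q_i$ and $\mathbb P_i$ then differ only in the rewards of rounds that intervene on $i$. In those rounds the two means lie in $[1/4,3/4]$ and differ by at most $\varepsilon/8$.

By the chain rule, the divergence between the stopped laws is at most
$$\frac{40T}{N}\cdot\frac{\varepsilon^2}{12}\le4c_0^2.$$
Pinsker's inequality gives $\mathbb P_i(E_i)\ge0.8$. By (9), $E_i$ has probability at least $3/4$ in the true model with random $u$, and hence for some fixed $u$. On that instance $R_T\ge\frac34\cdot\frac\varepsilon{50}$. This proves Thm. 3. ∎

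## 8 Conclusion

We determined the minimax simple regret of the hierarchical causal bandit with a hidden context, up to logarithmic factors. With an observed context of bounded size, the difficulty comes from biased arms. With a hidden context, it also comes from confounding that is spread too thinly over the arms to be detected. This second source is polynomial in $N$ even for balanced arms, and it changes sharply between two and three context values.

Three questions remain open. The algorithm of Thm. 2 takes exponential time, and we do not know whether its rate can be attained efficiently. Our upper bounds use (1), and it would be useful to allow a few arbitrarily biased arms in each context, as [15] does. Finally, the exact logarithmic factors are unknown.

## Appendix A: Technical Analysis

### A.1 Proof of Lemma 3

For an intervention $a'$ on arm $l$, we have $\max_sP(a'\mid S=s)\ge\pi_{a'}\ge\sigma_l^2/2$. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/\max\{p,q\}$, the two conditional laws of $X_l$ satisfy $h^2\le4v_l^2$. Now $|\gamma_a|$ is at most the total variation between the two conditional laws of $\mathbf X_{-i(a)}$. This gives the first claim.

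Let $Z_l=X_l/\sigma_l$. For $l\ne i(a)$, conditional independence gives
$$\mathbb E[Z_l\mid a]-\mathbb EZ_l=b_av_l.$$
Let $\hat d_{a,l}$ and $\hat\nu_a$ be the empirical versions of this difference and of $\nu_a$. By Lem. 1 their errors are at most $Cm\sqrt{\Lambda/T}\le\varepsilon$.

To construct $\hat W^B_{a,a'}$, let $\mathbf Z=(Z_l)_{l\notin B}$. We first bound the covariance matrix of $\mathbf Z$ given $a$. Its off-diagonal entries are $\operatorname{Var}(S\mid a)v_lv_{l'}$. For the diagonal,
$$\operatorname{Var}(X_l\mid a)\le\min_xP(X_l=x\mid a)\le2\sigma_l^2+\sigma_l|v_l|,$$
so the $l$th diagonal entry is at most $2+\sqrt{2m}\,|v_l|$. Using $m\le\sqrt N$, the Frobenius norm is at most
$$L+2\sqrt N+\sqrt{2mL}\le C(\sqrt N+L).$$
The same bound holds given $a'$, and without conditioning.

Split the batch into four equal parts. Let $J=\lceil C\Lambda\rceil$ and $n=\lfloor cT/(mJ)\rfloor\ge1$. From the first part take the first $Jn$ rounds in which $a$ occurs. From the second take the first $Jn$ rounds in which $a'$ occurs. From each other part take the first $Jn$ rounds. By Chernoff's bound, whp there are enough rounds. For the analysis we may extend each part to an infinite sequence, so that the selected samples are exactly independent.

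Let $U_a$ be the average of $n$ samples of $\mathbf Z$ given $a$, minus the average of $n$ unconditioned samples. Define $U_{a'}$ likewise from separate samples. These vectors are independent, with means $b_a(v_l)_{l\notin B}$ and $b_{a'}(v_l)_{l\notin B}$. For $C_0$ large, their covariance matrices have Frobenius norm at most
$$F=C(\sqrt N+L)/n\le\zeta^2/4.$$
Consequently
$$\mathbb E\langle U_a,U_{a'}\rangle=b_ab_{a'}L_B,\qquad \operatorname{Var}\langle U_a,U_{a'}\rangle\le(b_a^2+b_{a'}^2)L_BF+F^2.$$
By Chebyshev's inequality, this inner product satisfies (4) with probability at least $3/4$. The median of its $J$ independent copies satisfies (4) whp. ∎

### A.2 Proof of Lemma 4

We have $v_l^2\le2m\le2\sqrt N$. So for $|B|\le1$, $1+L/\sqrt N\le3+L_B\le4\max\{1,L_B\}$. Hence
$$\zeta\min\{1,\sqrt{L_B}\}\le2\varepsilon\sqrt{L_B}\qquad(|B|\le1).\tag{10}$$

Put $\chi_a=|b_a|\sqrt{L_{i(a)}}$ and $\chi=\max_a\chi_a$. If $\chi\le100\zeta$, then Lem. 3 and (10) give $|b_a\gamma_a|\le4\varepsilon\chi_a/\zeta\le400\varepsilon$. This is (i).

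Suppose $\chi>100\zeta$, so that $L>0$. By (4), each $\hat W^{\{i(a)\}}_{a,a}$ is within $0.03\chi^2$ of $\chi_a^2$. Thus $\chi_o\ge0.9\chi$.

If $v_j^2\ge L/2$, take $g=g^{(1)}$ and $\lambda=1/v_j$. The error is at most $\varepsilon/|v_j|\le\sqrt2\,\varepsilon/\omega$, which gives (ii).

Otherwise $L_j\ge L/2$. Fix $a$ with $i=i(a)\notin\{j,j'\}$, and put $B=\{i,j\}$ and $u=|b_o|\sqrt{L_B}$. By the choice of $j'$, and because $j'\notin B$,
$$|b_ov_i|\le|b_ov_{j'}|+2\varepsilon\le u+2\zeta.$$
Hence $\chi_o\le u+|b_ov_i|\le2u+2\zeta$, which gives $u\ge\chi/3\ge33\zeta$. Also $|b_a|\sqrt{L_B}\le\chi\le3u$, so $|b_a/b_o|\le3$.

By (4), the numerator of $g^{(2)}_a$ is within $5\zeta u$ of $(b_a/b_o)u^2$. The denominator is within $5\zeta u\le u^2/6$ of $u^2$. Therefore $|g^{(2)}_a-b_a/b_o|\le24\zeta/u$. Take $\lambda=b_o$. Using $u\ge\chi_o/3$ and then (10) for the empty set,
$$|\lambda g^{(2)}_a-b_a|\le\frac{72\zeta}{\sqrt{L_j}}\le\frac{72\sqrt2\,\zeta}{\sqrt L}\le\frac{400\varepsilon}{\omega}.$$
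This is (ii). ∎

### A.3 Proof of Lemma 6

Let $a=\mathsf{do}(X_i=x)$. Fix $\mathbf x$ with $x_i=x$, and let $\mathbf x'$ differ from it only in coordinate $i$. Put
$$\phi=\sqrt{Q(\mathbf x')/Q(\mathbf x)},\qquad \psi=\sqrt{Q'(\mathbf x')/Q'(\mathbf x)},\qquad G=\sqrt Q-\sqrt{Q'}.$$
The two weights at $\mathbf x$ are $1+\phi^2\le m$ and $1+\psi^2\le m$. Moreover $\sqrt{Q(\mathbf x)}\,(\phi-\psi)=G(\mathbf x')-\psi G(\mathbf x)$. By Cauchy–Schwarz,
$$Q(\mathbf x)(\phi^2-\psi^2)^2\le(\phi+\psi)^2(1+\psi^2)\big(G(\mathbf x)^2+G(\mathbf x')^2\big)\le4m^2\big(G(\mathbf x)^2+G(\mathbf x')^2\big).$$
Summing over all such $\mathbf x$ proves the lemma. ∎

### A.4 Proof of Lemma 7

Write $o(1)$ for quantities that tend to zero with $c_*$, uniformly in everything else. We use the following form of Chernoff's bound. A sum of independent Bernoulli variables with mean $\lambda$ is at least $x$ with probability at most $e^{-x}$, whenever $x\ge e^2\lambda$.

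Denote the context of round $t$ by $(\ell_t,\sigma_t)$, with $\sigma_t=0$ and $\ell_t=1$ for the common context. Let $n_*=1/(4\theta)$. Let $\mathcal G$ be the event that each $\ell\in[M]$ occurs in at most $n_*$ rare rounds. Each of these counts has mean at most $4c_*n_*$. So $P(\mathcal G^c)\le Me^{-n_*}=o(1)$.

Let $\mathbb E_0$ denote expectation over uniform $\mathbf z$. Define the truncated likelihood ratio
$$\mathcal L(\mathbf z)=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{t,l}\big(1+\rho\sigma_tu_{\ell_t,l}z_{t,l}\big)\Big].$$
Then $\mathbb E_0\mathcal L=P(\mathcal G)$, and twice the total variation distance is at most $\mathbb E_0|\mathcal L-1|+P(\mathcal G^c)$. It therefore suffices to prove $\mathbb E_0\mathcal L^2\le1+o(1)$.

Let primes denote an independent copy of the contexts and of $u$. Define the $M\times M$ matrix
$$A_{\ell\ell'}=\sum_t\sigma_t\sigma_t'\mathbf 1\{\ell_t=\ell,\ \ell_t'=\ell'\}.$$
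Integrating over $\mathbf z$ and using $1+x\le e^x$,
$$\mathbb E_0\mathcal L^2\le\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\big(\mathbb E_{y,y'}e^{\rho^2y^\top Ay'}\big)^n\Big],$$
where $y,y'$ are independent and uniform on $\{\pm1\}^M$.

On $\mathcal G\cap\mathcal G'$, the absolute row and column sums of $A$ are at most $n_*$. Hence $\rho^2\|A\|_{\rm op}\le1/(4n\rho^2)\le1/4$. Since $\cosh x\le e^{x^2/2}$, replacing $y$ and then $y'$ by standard Gaussian vectors can only increase the inner expectation. It is therefore at most $\det(\mathrm{Id}-\rho^4A^\top A)^{-1/2}\le e^{\rho^4\|A\|_F^2}$. We conclude that
$$\mathbb E_0\mathcal L^2\le\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}e^{\theta\|A\|_F^2}\big].\tag{11}$$

Let $J$ count the rounds that are rare in both copies. It is a sum of independent Bernoulli variables with mean $\lambda=\sum_t\pi_t^2$.

*One-sided case.* Here $A=J$, and $J\le n_*$ on $\mathcal G$. Let $x_0=c_*^{1/4}/\sqrt\theta$. For small $c_*$, we have $x_0\ge e^2\lambda$ and $x_0\ge c_*^{-1/4}$. For $x\le n_*$ we have $\theta x^2\le x/4$. So the right side of (11) is at most
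$$e^{\theta x_0^2}+\sum_{x\in\mathbb Z,\ x>x_0}e^{-x}e^{x/4}=1+o(1).$$

*Symmetric case.* Condition on everything except the signs of the rare rounds. The entries $A_{\ell\ell'}$ are then independent sums of $J_{\ell\ell'}$ independent uniform signs, where $\sum J_{\ell\ell'}=J$. On $\mathcal G$, each $J_{\ell\ell'}\le n_*$. The same Gaussian comparison gives
$$\mathbb Ee^{\theta A_{\ell\ell'}^2}\le(1-2\theta J_{\ell\ell'})^{-1/2}\le e^{2\theta J_{\ell\ell'}}.$$
So the right side of (11) is at most $\mathbb Ee^{2\theta J}\le\exp(\lambda(e^{2\theta}-1))\le e^{4c_*}=1+o(1)$. ∎

### A.5 Proof of Proposition 5

For each original action $a$, let $\mathbf y_a\in[0,1]^K$ list its mean rewards in the $K$ contexts. By (2), $\mu_a=\langle\boldsymbol\alpha,\mathbf y_a\rangle$, where $\boldsymbol\alpha$ is the law of $S$.

Divide half of the rounds equally among the actions $\mathsf{do}(S=s)$. By Lem. 1, this gives estimates $\hat{\mathbf y}_a$ with entrywise error at most $\kappa=C\sqrt{Km\Lambda/T}$. It also estimates the mean reward of each $\mathsf{do}(S=s)$ to within $\kappa$.

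Among the vectors $\hat{\mathbf y}_a$, choose a basis $\hat{\mathbf y}_{a_1},\dots,\hat{\mathbf y}_{a_q}$ of their span with maximal volume. This is a barycentric spanner [1], and $q\le K$. By Cramer's rule, $\hat{\mathbf y}_a=\sum_j\lambda_{a,j}\hat{\mathbf y}_{a_j}$ with $|\lambda_{a,j}|\le1$.

Divide the remaining rounds equally among $a_1,\dots,a_q$, obtaining empirical means $\hat\mu_{a_j}$ accurate to $\kappa$. Since $|\mu_a-\langle\boldsymbol\alpha,\hat{\mathbf y}_a\rangle|\le\kappa$ for every $a$, the estimate $\sum_j\lambda_{a,j}\hat\mu_{a_j}$ is within $(2K+1)\kappa$ of $\mu_a$. Recommending the action with the largest estimate gives regret $O(K\kappa)$. ∎
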